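# Comparator Path-Length Bounds for Bandits via Residual Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

With full information, the regret against an action can be bounded by the squared path length of that action's own losses, however erratic the other actions are. Wei & Luo (2018) asked whether this is possible with bandit feedback. The known bandit bounds use either the unsquared path length or the largest change over all actions. We settle the question for oblivious loss sequences, building on the residual between two consecutive observations. For $K$ arms and a known bound $Q$ on the squared path length of the best arm, we show that the minimax regret is $\Theta(\sqrt{KQ}+K\log T)$. We also show that, unlike with full information, the knowledge of $Q$ cannot be removed, and we determine the price of not knowing it up to one logarithm. Finally, for convex losses in dimension $d$ and one function value per round, we obtain regret $\widetilde O(d^{3/2}\sqrt Q+d^3)$. Here $Q$ only has to bound the squared variation of the losses at the comparator, and no smoothness is assumed.

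## 1 Introduction

Bandit algorithms are used when a decision reveals nothing except its own cost. In round $t=1,\dots,T$, a learner picks $x_t\in\mathcal X$ and observes $f_t(x_t)$. The losses $f_t:\mathcal X\to[0,1]$ are unknown and fixed in advance. The regret against an action $x$ is

$$R_T(x):=\mathbb E\Big[\sum_{t=1}^T f_t(x_t)\Big]-\sum_{t=1}^T f_t(x).$$

In the worst case it grows like $\sqrt T$. One hopes for less when the action to be matched is stable, as measured by

$$\text{(Comparator path length):}\qquad Q_T(x):=\sum_{t=2}^T\big(f_t(x)-f_{t-1}(x)\big)^2. \tag{1}$$

This quantity is at most twice the total loss of $x$, and at most four times the sum of its squared deviations from its mean. It is also at most

$$P_T(x):=\sum_{t=2}^T|f_t(x)-f_{t-1}(x)|\qquad\text{and}\qquad Q_T^\infty:=\sum_{t=2}^T\sup_{y}\big(f_t(y)-f_{t-1}(y)\big)^2 .$$

For $K$ actions and full information, Steinhardt & Liang (2014) obtained regret of order $\sqrt{Q_T(x^*)\log K}$, up to an additive $\log K$, against the best action $x^*$. With bandit feedback, Wei & Luo (2018, Section 3.2) proved a bound with leading term $\widetilde O(K\sqrt{P_T(x^*)})$ and left open whether the squared version is attainable. M. Zhang (2026) recently obtained the leading term $\sqrt{KQ_T^\infty\log(KT)}$. That bound is of second order, but a single noisy arm returns it to the worst case, even if the arm is never competitive. For example, let the best arm move by $T^{-1/2}$ per round while another arm is noisy. The two bandit bounds then grow like $T^{1/4}$ and $T^{1/2}$, although $Q_T(x^*)\le1$.

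Our starting point is the estimator of Y. Zhang, Zhou, Ji & Zavlanos (2020) for zeroth-order optimization. It replaces the observed value by

$$\text{(Residual):}\qquad f_t(x_t)-f_{t-1}(x_{t-1}). \tag{2}$$

The subtracted value does not depend on the fresh randomness, so it adds no bias. The second moment splits into the variation of the losses and a part caused by the learner's own movement. Those authors control the latter by Lipschitz continuity and a contraction. Between two arms the movement is not small, so we pay for this part in another way.

**Contributions:** We introduce a block of three rounds built around (2). The third round earns back the squared residual, and the remaining cost is transferred to the comparator. This gives the following results.

- For $K$ arms and a given $Q$, the regret is $O(\sqrt{KQ}+K\log T)$ against every arm with $Q_T(i)\le Q$, and both terms are necessary (Theorems 3.1 and 3.2). In the example above this is $O(K\log T)$. Even with $Q=Q_T^\infty$, it removes the logarithm from the leading term of M. Zhang (2026).
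- For any $\theta\in(0,1/4]$, one can have $R_T(i)\le\theta Q_T(i)+O(K\log T/\theta)$ for all arms at once. This trade-off is optimal up to a logarithm, so full adaptation to an unknown $Q$ is impossible (Theorems 3.1 and 3.3).
- For convex losses on any convex body in $\mathbb R^d$, one can have $R_T(x)\le\theta Q_T(x)+\widetilde O(d^3/\theta)$ for all $x$ at once (Theorem 4.3).

All results concern expected regret against oblivious sequences. The algorithm for convex losses is explicit, but it maintains weights on a net of size exponential in $d$.

**Related work:** Bubeck et al. (2019) already used the last observed loss as a common baseline for all arms, together with a bias toward the last arm played. They obtained first-order path-length bounds that are uniform over actions and also hold against adaptive adversaries. The result of M. Zhang (2026) is a sharper analysis of their algorithm. Our third round is a two-sided version of their bias. Adding a second-order correction to the losses goes back to Hazan & Kale (2010) and Steinhardt & Liang (2014), and was used for bandits by Wei & Luo (2018). Our regularizer for $K$ arms combines the Tsallis entropy (Audibert & Bubeck, 2009) with a log-barrier, following Bubeck et al. (2018) and Pogodin & Lattimore (2019).

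For convex losses, variation bounds are known with two queries per round (Chiang et al., 2013; Yu et al., 2026). With one query, Yu et al. (2026) treat linear losses on boxes, while the bounds of Y. Zhang et al. (2020) grow like $T^{3/4}$ or $T^{2/3}$. The best worst-case rate is $\widetilde O(d^{3/2}\sqrt T)$, due to Bakhtiari et al. (2026). We recover it at $Q=T$ and do not claim that case as new. Our estimator is related to the kernel method of Bubeck et al. (2017) and to the Gaussian gradient and Hessian estimates of Lattimore & György (2023) and Bakhtiari et al. (2026). The change of coordinates in Section 4 is a variant of those of Lewis (1978) and Forster (2002).

## 2 Preliminaries and Residual Blocks

Throughout, $T\ge3$, logarithms are natural, and $c_0,C,C_0$ denote positive universal constants. We write $\pi(g)$ for the mean of $g$ under a distribution $\pi$, and $D_\Psi$ for the Bregman divergence of $\Psi$. We begin with two standard facts about follow-the-regularized-leader (FTRL).

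**Lemma 2.1.** *Let $\Psi$ be convex and differentiable, and let $q_b$ minimize $F_b(q):=\sum_{s<b}\langle\hat g_s,q\rangle+\Psi(q)$ over a convex set $\mathcal P$. For every $q^*\in\mathcal P$,*

$$\sum_b\langle\hat g_b,q_b-q^*\rangle\le\Psi(q^*)-\min_{\mathcal P}\Psi+\sum_b\big[\langle\hat g_b,q_b-q_{b+1}\rangle-D_\Psi(q_{b+1},q_b)\big].$$

*Proof.* First-order optimality of $q_b$ gives $F_{b+1}(q_{b+1})-F_b(q_b)\ge\langle\hat g_b,q_{b+1}\rangle+D_\Psi(q_{b+1},q_b)$. Sum over $b$ and bound the last minimum by the value at $q^*$. ∎

**Lemma 2.2.** *Let $h$ be convex and twice differentiable on $(0,\infty)$, with $h(1)=h'(1)=0$ and $h''\ge\omega>0$ on $(0,2]$. If $|y|\le\omega/2$, then $y(1-r)-h(r)\le y^2/(2\omega)$ for all $r>0$.*

*Proof.* For $r\le2$, use $h(r)\ge\omega(r-1)^2/2$. For $r>2$, convexity gives $h(r)\ge(r-1)h(2)\ge(r-1)|y|$. ∎

We divide time into $\lfloor T/3\rfloor$ blocks of three rounds. The leftover rounds add at most $2$ to the regret. Within one block, call the losses $f_1,f_2,f_3$. For $\theta\in(0,1/4]$, define

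$$V:=(f_2-f_1)^2+(f_3-f_2)^2,\qquad G:=f_1+f_2+f_3+\theta V .$$

Writing $G_b$ for the corrected loss of block $b$, we have

$$\sum_bG_b(x)\le\sum_{t=1}^Tf_t(x)+\theta Q_T(x). \tag{3}$$

For convex losses, $V$ is usually not convex. The corrected loss, however, is.

**Lemma 2.3.** *The function $G$ takes values in $[0,3]$. If $f_1,f_2,f_3$ are convex, then so is $G$.*

*Proof.* The map $y\mapsto y_1+y_2+y_3+\theta(y_2-y_1)^2+\theta(y_3-y_2)^2$ is convex. On $[0,1]^3$ its partial derivatives are at least $1-4\theta\ge0$, so its values there lie between $0$ and $3$. A convex, coordinatewise nondecreasing function of convex functions is convex. ∎

**Definition 2.4 (Residual block).** Given a distribution $\pi$ on $\mathcal X$ and a function $a:\mathcal X\to[0,1/2]$, draw $I,J\sim\pi$ independently and toss a fair coin.

- *Heads.* Play $J$, then $I$, and form the residual $\rho:=f_2(I)-f_1(J)$. In the third round, play $I$ with probability $\frac12-a(I)\rho$ and $J$ otherwise. Output $Y:=6\rho$.
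- *Tails.* Play $I$ three times, which reveals $V(I)$ and $G(I)$. Output $Y:=2\big(G(I)-3f_2(I)\big)$.

**Lemma 2.5 (Second moment).** *We have $|Y|\le6$ and $\mathbb E[Y\mid I]=G(I)-c$, where $c:=3\pi(f_1)\in[0,3]$. If $\pi(a)\le\theta/2$, then the total loss $\ell$ suffered in the block satisfies*

$$\mathbb E[\ell]\le\pi(G)-\frac1{72}\mathbb E\big[a(I)Y^2\big]+\mathbb E\big[(a(I)-\theta/2)^+\,V(I)\big]. \tag{4}$$

Appendix A contains the proof. The lemma says that $Y$ is unbiased feedback on $G$, up to a shift common to all actions. It also gives the learner a credit proportional to $Y^2$. It therefore suffices to run, on the corrected losses, an algorithm whose stability term is covered by this credit. By (3), only the comparator's variation then enters the regret.

## 3 Residual Blocks for Multi-Armed Bandits

Let $\mathcal X=\{1,\dots,K\}$ with $K\ge2$. For parameters $\beta\ge0$ and $\gamma\ge2$, we run FTRL over the blocks, on the set of positive probability vectors. If $p$ is the current iterate, the block uses $\pi=p$, and we set

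$$\Psi(p):=-432\sum_i\big(\beta\sqrt{p_i}+\gamma\log p_i\big),\qquad a(i):=\frac1{\beta\sqrt{p_i}+\gamma},\qquad\hat g:=\frac{Y}{p_I}e_I. \tag{5}$$

When $\beta>0$, an unlikely arm may have $a(i)>\theta/2$, so the last term of (4) need not vanish. To control it, each arm has a counter $Z_i$, initially zero. After a block with tails, we add $(a(I)-\theta/2)^+V(I)$ to $Z_I$. Once

$$Z_i>\frac{\theta Q}{8K}+\log T, \tag{6}$$

arm $i$ is *retired*. It can still be drawn, but in all later blocks the algorithm acts as though its loss were always $1$. This is in the spirit of the freezing of arms used for small-loss bounds (Allenberg et al., 2006).

**Theorem 3.1 (Regret for $K$ arms).**

*(a) Given $Q>0$, take $\theta=\min\{1/4,\sqrt{K/Q}\}$, $\beta=2\sqrt K/\theta$ and $\gamma=2$. Every arm $i$ with $Q_T(i)\le Q$ satisfies*

$$R_T(i)\le C\big(\sqrt{KQ}+K\log T\big).$$

*(b) Given $\theta\in(0,1/4]$, take $\beta=0$ and $\gamma=2/\theta$, and retire no arm. Every arm $i$ satisfies*

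$$R_T(i)\le\theta Q_T(i)+\frac{864K\log T}{\theta}+3 .$$

The proof is in Appendix B. Part (a) assumes nothing about the other arms. It cannot be improved even when all arms are stable.

**Theorem 3.2 (Lower bound).** *Let $T\ge\max\{K^2,625\}$ and $1\le Q\le T$. For every learner there is a loss sequence with $Q_T(i)\le Q$ for all $i$ and*

$$\max_iR_T(i)\ge c_0\big(\sqrt{KQ}+K\log T\big).$$

With full information, one can adapt to the comparator's path length without knowing it (Chen et al., 2021). The next result rules this out for bandits, by an argument modeled on Lattimore (2015).

**Theorem 3.3 (Unknown path length).** *Let $Q\le T$ and $K\le B\le\sqrt{KQ}/56$. Suppose that a learner has regret at most $B$ whenever some best arm has constant loss. Then there is a sequence with a best arm $j$ such that $Q_T(j)\le Q$ and*

$$R_T(j)\ge\frac{KQ}{1536B}.$$

Both lower bounds are proved in Appendix C. Taking $Q=T$ shows that no learner has regret $\mathrm{poly}(K,\log T)\sqrt{1+Q_T(x^*)}$ on all sequences. Conversely, for $B\ge4K\log T$, Theorem 3.1(b) with $\theta=K\log T/B$ gives regret $O(B+KQ_T(i)\log T/B)$. This matches Theorem 3.3 up to a factor $\log T$.

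## 4 Residual Blocks for Bandit Convex Optimization

Now let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let every $f_t$ be convex. We use $a\equiv\theta/2$, so that (4) becomes

$$\mathbb E[\ell]\le\pi(G)-\frac{\theta}{144}\mathbb E[Y^2]. \tag{7}$$

We need an algorithm for convex losses that ignores the shift $c$ and has a stability term proportional to $Y^2$. We obtain one from an analogue of the log-barrier for general sets.

**The net.** By John's theorem, after an affine change of coordinates, $\mathcal X$ contains the unit ball and lies in the ball of radius $d$, both centered at the origin. Put $\mathcal X':=(1-1/T)\mathcal X$. Let $U\subset\mathcal X'$ be a $T^{-2}$-net of $\mathcal X'$ with at most $N:=(4dT^2)^d$ points.

The ball of radius $1/T$ around any point of $\mathcal X'$ lies in $\mathcal X$. Hence a convex $G:\mathcal X\to[0,3]$ has subgradients of norm at most $3T$ on $\mathcal X'$. For $x\in\mathcal X$, the net point $u$ nearest to $(1-1/T)x$ therefore satisfies, for every such $G$,

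$$G(u)\le G(x)+6/T. \tag{8}$$

Write $n:=d+1$ and $\bar u:=(u,1)\in\mathbb R^n$. These vectors span $\mathbb R^n$. Choose $u_1,\dots,u_n\in U$ to maximize $\det[\bar u_1\cdots\bar u_n]$. By Cramer's rule, every $\bar u$ is a combination of the $\bar u_j$ with coefficients in $[-1,1]$; this is a barycentric spanner (Awerbuch & Kleinberg, 2008). Let $q^\circ$ be the average of the uniform distributions on $U$ and on $\{u_1,\dots,u_n\}$. Let $\mathcal P$ be the set of distributions $q$ on $U$ with $q\ge q^\circ/T$.

**The regularizer.** Set $\alpha:=1-1/\log N\in[1/2,1)$. For $q\in(0,\infty)^U$, define

$$\Phi(q):=-\log\min_{\det A=1}\sum_{u\in U}\big(q_u\|A\bar u\|\big)^\alpha, \tag{9}$$

where $A$ ranges over $n\times n$ matrices. If the vectors $\bar u$ were the standard basis, this would be the log-barrier up to scaling and an additive constant. For a minimizer $A$, put

$$v_u:=\frac{A\bar u}{\|A\bar u\|},\qquad S:=\sum_uq_u\|A\bar u\|,\qquad\nu_u:=\frac{q_u\|A\bar u\|}{S},\qquad M:=\sum_u\nu_uv_uv_u^\top .$$

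**Lemma 4.1.** *The minimum in (9) is attained, and $\Phi$ is convex and differentiable. For $q,q'\in\mathcal P$, with $\nu$ and $M$ computed at $q$:*

1. *$M\succeq\mathrm{Id}/(15n)$, and $\nu_u/q_u\le2nT$ for all $u$.*
2. *$D_\Phi(q',q)\ge e^{-1}\sum_u\nu_u\,h(q'_u/q_u)$, where $h(r):=1-r^\alpha+\alpha(r-1)$.*
3. *$\Phi(q')-\Phi(q)\le1+\log(2n^{3/2}T)$.*

See Appendix D for the proof.

**Sampling and estimation.** The learner perturbs the weights $q_u$ at random and plays their barycenter. Let $L:=C_0\log(nT)$ with $C_0$ sufficiently large, and let $k:=(8L)^{-1/2}$. For $\xi\in\mathbb R^n$, define

$$w_u:=1+k\langle\xi,v_u\rangle,\qquad z:=\sum_uq_uw_u\bar u,\qquad m:=\sum_uq_uw_u,$$

$$\kappa_u:=k^{-1}\langle M^{-1}v_u,\xi\rangle\,w_u-\langle M^{-1}v_u,v_u\rangle .$$

Let $\mathcal E$ be the set of $\xi$ such that

$$\sum_u\nu_u\big(\tfrac12-w_u\big)^+\le\frac1{60n},\qquad\|\xi\|^2\le5nL,\qquad\sum_u\nu_u\kappa_u^2\le(300nL)^2. \tag{10}$$

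The next lemma shows that, on $\mathcal E$, we can write $z=m\cdot(x(\xi),1)$ with $m>0$ and $x(\xi)\in\mathcal X'$. Draw $\xi$ from the density $m\mathbf 1_{\mathcal E}\varphi/\zeta$, where $\varphi$ is the standard Gaussian density and $\zeta$ is the normalizing constant. Let $\pi$ be the law of $x(\xi)$.

We run a residual block with this $\pi$. If $\xi$ is the vector that generated $I$, the loss estimate is

$$\hat g_u:=\zeta\,Y\,\frac{\nu_u}{q_u}\,\kappa_u(\xi). \tag{11}$$

**Lemma 4.2.** *Let $q\in\mathcal P$. Then $0<\zeta\le2$, and on $\mathcal E$ we have $m>0$, $x(\xi)\in\mathcal X'$ and $|\kappa_u|\le200n^2L$. Moreover, every distribution $q^*$ on $U$ satisfies*

$$\pi(G)-q^*(G)\le\mathbb E\langle\hat g,q-q^*\rangle+4/T.$$

This is proved in Appendix E. The algorithm is FTRL on $\mathcal P$ with the estimates (11) and the regularizer $\lambda\Phi$, where

$$\omega:=288(300nL)^2/\theta,\qquad\lambda:=8e\,\omega\log N .$$

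**Theorem 4.3 (Regret for convex losses).** *For any $\theta\in(0,1/4]$, any convex losses $f_t:\mathcal X\to[0,1]$ and every $x\in\mathcal X$,*

$$R_T(x)\le\theta Q_T(x)+\frac{Cd^3\log^4(dT)}{\theta}.$$

*In particular, given $Q$, a suitable $\theta$ yields*

$$R_T(x)=O\big(d^{3/2}\sqrt Q\log^2(dT)+d^3\log^4(dT)\big)$$

*for every $x$ with $Q_T(x)\le Q$.*

The proof is in Appendix F. The regret is polylogarithmic in $T$ whenever a constant bound on $Q_T(x)$ is available, even if the losses change by a constant in every round elsewhere in $\mathcal X$.

**Remark 4.4.** The first bound is linear in $Q_T(x)$, so it can be averaged over random losses. Suppose that the $f_t$ are i.i.d. and that $f_t(x^*)$ has variance at most a known $\sigma_*^2$ at the minimizer $x^*$ of their mean. Then $\mathbb E\,Q_T(x^*)\le2T\sigma_*^2$, and the regret is $\widetilde O(d^{3/2}\sigma_*\sqrt T+d^3)$. The noise level away from $x^*$ does not appear.

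## 5 Conclusion

Residual feedback, followed by one round that exploits the residual, lets a bandit learner pay only for the squared variation of its comparator. For $K$ arms this gives the minimax regret up to constants, along with the price of not knowing the variation. For convex losses it replaces the horizon in the best known regret bound by the variation at a single point. We have not obtained a polynomial-time algorithm for the convex case, and we do not claim that its additive term is optimal.

## References

- C. Allenberg, P. Auer, L. Györfi, G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
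- A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
- S. Bubeck, Y. Li, H. Luo, C.-Y. Wei. Improved path-length regret bounds for bandits. COLT, 2019.
- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
- C.-K. Chiang, C.-J. Lee, C.-J. Lu. Beating bandits in gradually evolving worlds. COLT, 2013.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- E. Hazan, S. Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. Machine Learning, 2010.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
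- T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.
- R. Pogodin, T. Lattimore. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. UAI, 2019.
- J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. ICML, 2014.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- H. Yu, Y.-H. Yan, P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.
- M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.
- Y. Zhang, Y. Zhou, K. Ji, M. Zavlanos. Boosting one-point derivative-free online optimization via residual feedback. arXiv:2010.07378, 2020.

# Appendix

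## A Proof of Lemma 2.5

We have $|\rho|\le1$, and both $G$ and $3f_2$ lie in $[0,3]$. Thus the third round is well defined and $|Y|\le6$. Since $J$ is independent of $I$,

$$\mathbb E[Y\mid I]=3\big(f_2(I)-\pi(f_1)\big)+G(I)-3f_2(I)=G(I)-c.$$

As $V\le2$ and $\theta\le1/4$, we have $|G-3f_2|\le\sqrt{2V}+\theta V\le\frac54\sqrt{2V}$. Therefore

$$\mathbb E[Y^2\mid I,J]\le18\rho^2+7V(I). \tag{12}$$

If $a$ were zero, each of the three actions would have law $\pi$. Accounting for the bias in the third round gives

$$\mathbb E[\ell]=\pi(f_1+f_2+f_3)-\tfrac12\mathbb E\big[a(I)\rho\,(f_3(I)-f_3(J))\big].$$

Write $f_3(I)-f_3(J)=\rho+\Delta$, where

$$\Delta=(f_3-f_2)(I)-(f_3-f_2)(J)-(f_2-f_1)(J).$$

Then $\Delta^2\le3(V(I)+V(J))$ and $-\rho(\rho+\Delta)\le-\rho^2/2+\Delta^2/2$. It follows that

$$\mathbb E[\ell]\le\pi(G)-\theta\pi(V)-\tfrac14\mathbb E[a(I)\rho^2]+\tfrac34\mathbb E\big[a(I)(V(I)+V(J))\big].$$

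Multiply (12) by $a(I)/72$, take expectations and add. Since $\frac34+\frac7{72}<1$,

$$\mathbb E[\ell]+\tfrac1{72}\mathbb E[a(I)Y^2]\le\pi(G)-\theta\pi(V)+\mathbb E[a(I)V(I)]+\pi(a)\pi(V).$$

The assumption $\pi(a)\le\theta/2$ now gives (4). ∎

## B Proof of Theorem 3.1

Let $\widetilde G_b$ and $\widetilde V_b$ be formed from the modified losses, in which retired arms have loss $1$. These losses dominate the true ones and are determined at the start of block $b$. We may therefore apply Lemma 2.5 to them, conditionally on the past. Its hypothesis holds in both cases: in (a), $\sum_ip_ia(i)\le\sum_i\sqrt{p_i}/\beta\le\theta/2$, and in (b), $a\equiv\theta/2$.

**Stability.** Let $p'$ be the next iterate and $r:=p'_I/p_I$. Then $\langle\hat g,p-p'\rangle=Y(1-r)$. Keeping only coordinate $I$ of the divergence,

$$D_\Psi(p',p)\ge432\Big[\beta\sqrt{p_I}\Big(1-\sqrt r+\frac{r-1}2\Big)+\gamma(r-1-\log r)\Big].$$

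On $(0,2]$, the second derivative of the right side in $r$ is at least $432(\beta\sqrt{p_I}/12+\gamma/4)\ge36/a(I)$. Also $|Y|\le6\le18/a(I)$. By Lemma 2.2, the stability term in Lemma 2.1 is at most $a(I)Y^2/72$.

**Summing over blocks.** Take $p^*=(1-1/T)e_i+\mathbf 1/(KT)$. Since $\Psi$ is minimized at the uniform distribution,

$$\Psi(p^*)-\min\Psi\le432(\beta\sqrt K+\gamma K\log T).$$

The conditional mean of $\hat g_b$ is $\widetilde G_b-c_b\mathbf 1$, and the shift is orthogonal to $p_b-p^*$. Add Lemma 2.1 to the sum of (4) over all blocks. The terms in $Y^2$ cancel. The last term of (4) equals twice the expected increase of $\sum_jZ_j$, because tails has probability $1/2$.

Next, $p^*(\widetilde G_b)\le\widetilde G_b(i)+3/T$. We also have $\widetilde G_b(i)=G_b(i)$ unless $i$ is retired, and $\widetilde G_b\le3$ always. Using (3) and including the leftover rounds, we obtain

$$R_T(i)\le\theta Q_T(i)+432(\beta\sqrt K+\gamma K\log T)+3+T\,\mathbb P(i\text{ is retired})+2\sum_j\mathbb E[Z_j], \tag{13}$$

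where the counters take their final values. In case (b) the last two terms vanish, which proves (b).

**The counters in case (a).** Every increment lies in $[0,1]$, since $a\le1/2$ and $\widetilde V_b\le2$. A retired arm has $\widetilde V_b=0$, so its counter stops. By (6),

$$2\sum_jZ_j\le\theta Q/4+2K(\log T+1).$$

Furthermore,

$$p_i\Big(a(i)-\frac\theta2\Big)^+\le\frac\theta2\Big(\sqrt{p_i/K}-p_i\Big)^+\le\frac\theta{8K}.$$

The increment of $Z_i$ in block $b$ thus has conditional mean at most $\theta V_b(i)/(16K)$, which is deterministic. Applying $e^y\le1+2y$ on $[0,1]$ block by block gives

$$\mathbb E[e^{Z_i}]\le\exp\big(\theta Q_T(i)/(8K)\big).$$

If $Q_T(i)\le Q$, Markov's inequality shows that arm $i$ is retired with probability at most $1/T$. Then (13) becomes

$$R_T(i)\le\tfrac54\theta Q+864K/\theta+866K\log T+2K+4 .$$

Finally, $\theta Q\le\sqrt{KQ}$ and $K/\theta\le4K+\sqrt{KQ}$. ∎

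## C Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Let $R$ be the learner's worst regret over sequences with $Q_T(i)\le Q$ for all $i$. We bound $R$ below by each of the two terms.

For the logarithmic term, consider a base sequence in which arm $1$ always has loss $1/2$ and all other arms always have loss $1$. Fix $j\ge2$ and an integer $s>2R$ with $5s\le T$. Form an alternative in which the loss of $j$ is $0$ after round $s$. In both sequences, all path lengths are at most $1$.

Let $F$ be the event that $j$ is not played in rounds $s+1,\dots,5s$. It has the same probability under both sequences. Under the alternative, $R_T(j)\ge-s/2+2s\,\mathbb P(F)$. Since $R<s/2$, this forces $\mathbb P(F)<1/2$.

Apply this to every $j\ge2$ and to $s=s_0,5s_0,25s_0,\dots$, where $s_0:=\lfloor2R\rfloor+1$. In the base sequence each play of an arm $j\ge2$ costs $1/2$, so

$$R\ge\frac{K-1}4\big\lfloor\log_5(T/s_0)\big\rfloor .$$

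If $s_0\le T^{3/4}$, this is $\Omega(K\log T)$ because $T\ge625$. Otherwise $R\ge(T^{3/4}-1)/2$, which is $\Omega(K\log T)$ because $K\le\sqrt T$.

This proves the theorem when $Q<K$. For $Q\ge K$, we use Theorem 5.1 of Auer et al. (2002): for any learner and any horizon $\tau\ge K$, some sequence of losses in $[0,1]$ forces regret at least $\sqrt{K\tau}/20$. Take $\tau=\lfloor Q\rfloor$ and set all later losses to zero. Every path length is at most $\tau$, so $R=\Omega(\sqrt{KQ})$. ∎

**Proof of Theorem 3.3.** The hypotheses imply $Q\ge2$. Put

$$\tau:=\lfloor T/2\rfloor\ge T/3,\qquad\sigma:=\tfrac12\sqrt{Q/T},\qquad\varepsilon:=\frac{\sigma^2(K-1)}{32B}\le\frac\sigma2 .$$

Under the base distribution, arm $1$ always has loss $1/2$. In the first $\tau$ rounds, the other arms have independent losses in $\{1/2\pm\sigma\}$ with mean $1/2+\varepsilon$. Afterwards they have loss $1$. Arm $1$ is a best arm in every realization, so the expected regret is at most $B$.

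Let $N_j$ count the plays of $j$ in the first $\tau$ rounds. Then $\varepsilon\sum_{j\ge2}\mathbb E_0N_j\le B$, so some $j\ge2$ satisfies

$$\mathbb E_0N_j\le\frac B{\varepsilon(K-1)}=\frac{128\,TB^2}{Q(K-1)^2}\le\frac{T}{12}\le\frac\tau4 .$$

Under the alternative distribution, this arm has mean $1/2-\varepsilon$ in the first $\tau$ rounds and loss $0$ afterwards. It is then a best arm in every realization, and $Q_T(j)\le4\sigma^2\tau+1\le Q$.

One observation of arm $j$ contributes at most $4\varepsilon^2/\sigma^2$ to the Kullback–Leibler divergence. By the chain rule, the divergence between the two laws of the first $\tau$ rounds of interaction is at most $4\varepsilon B/(\sigma^2(K-1))=1/8$. Pinsker's inequality gives $\mathbb E_jN_j\le\tau/4+\tau/4$. The expected regret against $j$ is therefore at least

$$\frac{\varepsilon\tau}2\ge\frac{(K-1)Q}{768B}\ge\frac{KQ}{1536B}.$$

Some realization of the losses attains this bound. ∎

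## D Proof of Lemma 4.1

**Existence and differentiability.** The vectors $\bar u$ span $\mathbb R^n$, so the sum in (9) tends to infinity with $\|A\|$, locally uniformly in $q$. Hence minimizers exist and locally lie in a fixed compact set. We have $\Phi=\max_A\Phi_A$, where

$$\Phi_A(q):=-\log\sum_u(q_u\|A\bar u\|)^\alpha$$

is convex in $q$. Thus $\Phi$ is convex.

Let $A$ and $A'$ be two minimizers at $q$. By polar decomposition, $A'=Oe^{W}A$ with $O$ orthogonal and $W$ symmetric and traceless. Diagonalizing $W$ shows that each $\phi_u(s):=\log\|e^{sW}A\bar u\|$ is convex. The convex function $\sum_uq_u^\alpha e^{\alpha\phi_u(s)}$ is minimized at both $s=0$ and $s=1$, so it is constant between them. Its second derivative is

$$\sum_uq_u^\alpha e^{\alpha\phi_u}\big(\alpha\phi_u''+\alpha^2(\phi_u')^2\big),$$

so every $\phi_u$ is constant on $[0,1]$. Therefore $\Phi_A=\Phi_{A'}$ as functions. By Danskin's theorem, $\Phi$ is differentiable at $q$ with $\nabla\Phi(q)=\nabla\Phi_A(q)$.

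**Part 1.** Let $\mu_u:=\nu_u^\alpha/\sum_{u'}\nu_{u'}^\alpha$. For any symmetric traceless $W$, differentiating the objective along $e^{sW}A$ at $s=0$ gives $\sum_u\mu_uv_u^\top Wv_u=0$. Since the $v_u$ are unit vectors,

$$\sum_u\mu_uv_uv_u^\top=\mathrm{Id}/n .$$

The normalizer satisfies $1\le\sum_u\nu_u^\alpha\le N^{1-\alpha}=e$. Treating the cases $\nu_u\ge N^{-2}$ and $\nu_u<N^{-2}$ separately, we get

$$\nu_u/e\le\mu_u\le\nu_u^\alpha\le e^2\nu_u+e^2N^{-2}. \tag{14}$$

It follows that $\mathrm{Id}/n\preceq e^2M+(e^2/N)\mathrm{Id}$. Since $N\ge36d\ge2e^2n$, we conclude that $M\succeq\mathrm{Id}/(2e^2n)\succeq\mathrm{Id}/(15n)$.

For the second claim, the spanner property and $q_{u_j}\ge1/(2nT)$ give $\|A\bar u\|\le\sum_j\|A\bar u_j\|\le2nTS$.

**Part 2.** Put $r_u:=q'_u/q_u$. We have $\Phi\ge\Phi_A$, with equal values and gradients at $q$. Using $-\log y\ge1-y$,

$$D_\Phi(q',q)\ge D_{\Phi_A}(q',q)=-\log\sum_u\mu_ur_u^\alpha+\alpha\sum_u\mu_u(r_u-1)\ge\sum_u\mu_uh(r_u).$$

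The claim follows from $h\ge0$ and (14).

**Part 3.** Let $\delta:=(\det[\bar u_1\cdots\bar u_n])^{1/n}$. If $\det A=1$, Hadamard's inequality gives $\max_j\|A\bar u_j\|\ge\delta$. On $\mathcal P$, the minimum in (9) is therefore at least $(\delta/(2nT))^\alpha$.

The matrix $A=\delta[\bar u_1\cdots\bar u_n]^{-1}$ has determinant one and satisfies $\|A\bar u\|\le\delta\sqrt n$ for all $u$. So the minimum is at most $e(\delta\sqrt n)^\alpha$. Taking the logarithm of the ratio of these two bounds gives the claim. ∎

## E Proof of Lemma 4.2

In this section, $\mathbb E_\varphi$, $\mathbb P_\varphi$ and the moment norms $\|\cdot\|_r$ refer to a standard Gaussian $\xi$. We repeatedly use the identity $q_uA\bar u=S\nu_uv_u$.

**Step 1: $\mathcal E$ has high probability.** For a standard normal variable $g$,

$$\mathbb E_\varphi\big(\tfrac12-w_u\big)^+=k\,\mathbb E\big(g-\tfrac1{2k}\big)^+\le e^{-1/(8k^2)}=e^{-L}. \tag{15}$$

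By Markov's inequality, the first condition in (10) fails with probability at most $60ne^{-L}$. The second fails with probability at most $2^{n/2}e^{-5nL/4}\le e^{-L}$.

For the third, use $\|M^{-1}v_u\|\le15n$, Hölder's inequality and $\|g\|_r\le\sqrt r$ to obtain

$$\|\kappa_u\|_{2L}\le15n\big(2\sqrt L(\sqrt{8L}+2\sqrt L)+1\big)\le160nL. \tag{16}$$

Thus $\|\sum_u\nu_u\kappa_u^2\|_L\le(160nL)^2$, and the third condition fails with probability at most $(160/300)^{2L}\le e^{-L}$. Altogether,

$$\mathbb P_\varphi(\mathcal E^c)\le62ne^{-L}. \tag{17}$$

Since $\mathbb E_\varphi m=1$ and $\mathbb E_\varphi m^2\le2$, we have $|\zeta-1|\le\sqrt{2\mathbb P_\varphi(\mathcal E^c)}<1$. On $\mathcal E$, we also have $|\kappa_u|\le15n(\|\xi\|/k+\|\xi\|^2+1)\le200n^2L$.

**Step 2: The action is feasible.** Fix $\xi\in\mathcal E$ and put $y:=\sum_u\nu_u(\frac12-w_u)^+v_u$. Then $\|M^{-1}y\|\le1/4$, so

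$$w'_u:=\max\{w_u,\tfrac12\}-\langle M^{-1}y,v_u\rangle\ge\tfrac14 .$$

These weights satisfy

$$\sum_u\nu_uw'_uv_u=\sum_u\nu_uw_uv_u+y-MM^{-1}y=\sum_u\nu_uw_uv_u.$$

Applying $SA^{-1}$ gives $z=\sum_uq_uw'_u\bar u$. The last coordinate of $z$ is $m$. Hence $m\ge1/4$ and $x(\xi)\in\operatorname{conv}U\subset\mathcal X'$.

**Step 3: A surrogate loss.** Choose a subgradient $g_x$ of $G$ at each $x\in\mathcal X'$. For $(y,s)\in\mathbb R^d\times\mathbb R$, define

$$\bar G(y,s):=\sup_{x\in\mathcal X'}\big\{sG(x)+\langle g_x,y-sx\rangle\big\}.$$

This function is convex, positively homogeneous and $4nT$-Lipschitz. It satisfies $\bar G(sx,s)=sG(x)$ for $x\in\mathcal X'$ and $s\ge0$.

The map $\xi\mapsto z$ is affine, with invertible linear part $kSA^{-1}M$. So $\Gamma:=\nabla\bar G(z)$ exists for almost every $\xi$. Convexity and homogeneity give

$$\langle\Gamma,z\rangle=\bar G(z),\qquad0\le G(u)-\langle\Gamma,\bar u\rangle\le8n^2T .$$

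Define $s_u:=\mathbb E_\varphi[w_u\langle\Gamma,\bar u\rangle]$. Since $\mathbb E_\varphi w_u=1$, inequality (15) yields

$$G(u)-s_u=\mathbb E_\varphi\big[w_u\big(G(u)-\langle\Gamma,\bar u\rangle\big)\big]\ge-8n^2Te^{-L}. \tag{18}$$

On the other hand, the definitions of $z$ and $\pi$ give

$$\sum_uq_us_u=\mathbb E_\varphi\langle\Gamma,z\rangle=\mathbb E_\varphi\bar G(z)=\zeta\,\pi(G)+\mathbb E_\varphi[\bar G(z)\mathbf 1_{\mathcal E^c}]. \tag{19}$$

**Step 4: The mean of the estimate.** Let $H(\xi):=\bar G(z)-cm$, with $c$ as in Lemma 2.5. The linear part of $\xi\mapsto z$ sends the vector

$$\eta_u:=\frac{\nu_u}{kq_u}M^{-1}v_u$$

to $\bar u$. The derivative of $H$ in direction $\eta_u$ is therefore $\langle\Gamma,\bar u\rangle-c$. Since $H$ is Lipschitz, Gaussian integration by parts gives

$$s_u-c=\mathbb E_\varphi[w_u\,\partial_{\eta_u}H]=\mathbb E_\varphi\big[H\big(\langle\eta_u,\xi\rangle w_u-k\langle\eta_u,v_u\rangle\big)\big]=\frac{\nu_u}{q_u}\mathbb E_\varphi[H\kappa_u].$$

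By Lemma 2.5, $\mathbb E[Y\mid\xi]=G(x(\xi))-c$. On $\mathcal E$, we have $m\,(G(x(\xi))-c)=H$. The sampling density and (11) then give $\mathbb E[\hat g_u]=(\nu_u/q_u)\mathbb E_\varphi[H\kappa_u\mathbf 1_{\mathcal E}]$, that is,

$$\mathbb E[\hat g_u]=s_u-c-\frac{\nu_u}{q_u}\mathbb E_\varphi[H\kappa_u\mathbf 1_{\mathcal E^c}]. \tag{20}$$

**Step 5: The error terms.** Both $|H|$ and $|\bar G(z)|$ are at most $(4n^2T+3)(1+\|\xi\|)$, and $\nu_u/q_u\le2nT$. Apply Hölder's inequality with exponents $4,4,2$, together with (16) and (17). The errors in (18), (19) and (20), including $|\zeta-1|\pi(G)$, are then at most $Cn^5T^2Le^{-L/2}$. For large $C_0$, this is at most $1/T$. We have shown that

$$s_u\le G(u)+\frac1T,\qquad\pi(G)\le\langle q,s\rangle+\frac1T,\qquad\big|\mathbb E[\hat g_u]-(s_u-c)\big|\le\frac1T .$$

The shift $c$ cancels against $q-q^*$, so

$$\pi(G)-q^*(G)\le\langle s,q-q^*\rangle+2/T\le\mathbb E\langle\hat g,q-q^*\rangle+4/T.$$

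This proves the lemma. ∎

## F Proof of Theorem 4.3

Consider a block with iterate $q$ and next iterate $q'$, and put $r_u:=q'_u/q_u$. By (11) and part 2 of Lemma 4.1,

$$\langle\hat g,q-q'\rangle-\lambda D_\Phi(q',q)\le\sum_u\nu_u\Big[\zeta Y\kappa_u(1-r_u)-\frac\lambda eh(r_u)\Big].$$

On $(0,2]$, we have $h''(r)=\alpha(1-\alpha)r^{\alpha-2}\ge1/(8\log N)$, so $(\lambda/e)h''\ge\omega$. Also $|\zeta Y\kappa_u|\le2400n^2L\le\omega/2$. By Lemma 2.2 and the third condition in (10), the stability term is at most

$$\frac{\zeta^2Y^2}{2\omega}\sum_u\nu_u\kappa_u^2\le\frac{2(300nL)^2}{\omega}Y^2=\frac\theta{144}Y^2 .$$

Fix $x\in\mathcal X$, take $u$ as in (8), and let $q^*:=(1-1/T)e_u+q^\circ/T\in\mathcal P$. By Lemma 2.3, every $G_b$ is convex with values in $[0,3]$. Hence $q^*(G_b)\le G_b(x)+9/T$. Lemma 2.1 and part 3 of Lemma 4.1 give

$$\sum_b\langle\hat g_b,q_b-q^*\rangle\le\lambda\big(1+\log(2n^{3/2}T)\big)+\frac\theta{144}\sum_bY_b^2 .$$

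Now apply (7) and Lemma 4.2 in each block, conditionally on the past, and sum. The terms in $Y_b^2$ cancel, which leaves

$$\mathbb E\sum_b\ell_b\le\sum_bG_b(x)+\lambda\big(1+\log(2n^{3/2}T)\big)+\frac{13}3 .$$

We have $\lambda=O(d^3\log^3(dT)/\theta)$. Together with (3) and the leftover rounds, this proves the first bound. The second follows by taking $\theta=\min\{1/4,\ d^{3/2}\log^2(dT)/\sqrt Q\}$. ∎
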